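# A Constant-Factor Pre-Image Algorithm for Learning String-to-String Mappings

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

Pronunciation modeling, handwriting recognition and many other tasks require the prediction of a string. Cortes, Mohri and Weston (2007) approach such tasks in two stages. A regression algorithm first estimates the vector $z$ of $n$-gram counts of the output. A *pre-image* algorithm then seeks a string $y$ whose count vector $\Phi(y)$ is as close as possible to $z$.

The second stage, which is the part of their framework specific to strings, rests on their pre-image theorem (Theorem 5 of their chapter). It states that an integer vector has a pre-image exactly when in-degrees and out-degrees agree in its De Bruijn graph. The graph must also be connected: no string has $aa$ and $bb$ as its only bigrams. The output of a regression is in general neither integral, nor balanced, nor connected, and the theorem then gives no information. Later algorithms find a closest string when both $n$ and the alphabet are fixed (Akutsu et al., 2012), or by a search with no polynomial time bound (Giguère et al., 2015). To our knowledge, no efficient algorithm with a constant approximation ratio was known.

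This paper extends the pre-image theorem to arbitrary vectors, for every order $n$ and every alphabet.

- *Existence.* Balance alone, without connectivity, guarantees a string that matches every count of a non-negative integer vector to within one.
- *Approximation.* For any rational $z$, a deterministic algorithm finds a string whose Euclidean distance to $z$ is at most **5 times the optimum**. Its running time is polynomial in $\|z\|_1$ and in the size of a sparse description of $z$. In the $\ell_p$ norm the ratio is $1+2^{1+2/p}$.
- *Optimality.* In the $\ell_\infty$ norm we obtain ratio 3 and additive error 1, and improving either is NP-hard. For finite $p$ there is no polynomial-time approximation scheme unless P = NP.

Section 1.2 formulates the problem. Section 1.3 proves the existence result, and Section 1.4 derives the approximation algorithm from it. Section 1.5 gives the lower bounds. Section 1.6 compares these results with earlier ones.

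## 1.2 General Formulation

Let $\Sigma$ be a finite alphabet and $n\ge2$. For $y\in\Sigma^*$ and $e\in\Sigma^n$, let $\Phi(y)_e$ be the number of occurrences of $e$ in $y$. Throughout, $p$ is a fixed positive integer or $\infty$. For $z\in\mathbb Q^{\Sigma^n}$, define

$$\mathrm{OPT}_p(z)=\min_{y\in\Sigma^*}\|\Phi(y)-z\|_p. \tag{1.1}$$

The case $p=2$ is the problem posed by Cortes et al. (2007).

The complete De Bruijn graph has vertex set $\Sigma^{n-1}$. Each $n$-gram is an edge from its prefix to its suffix. A string of length at least $n-1$ describes a walk, whose first and last vertices we call the *ends* of the string.

A *flow from $s$ to $t$* is a vector $x\in\mathbb N^{\Sigma^n}$ for which out-degree minus in-degree equals $1_{v=s}-1_{v=t}$ at every vertex $v$. A balanced vector is a flow with $s=t$. Let $H_x$ be the multigraph formed by $x_e$ copies of each edge $e$, the endpoints of these edges, and the vertex $s$. The *components* of $x$ are the weakly connected components of $H_x$. One of them, the *root*, contains both $s$ and $t$. By Euler's theorem, the root has an Euler walk from $s$ to $t$, and every other component has an Euler circuit.

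For two components $K,K'$, let $j(K,K')$ be the greatest length of a word that is a factor both of a vertex of $K$ and of a vertex of $K'$. Set

$$\Delta(K,K')=n-1-j(K,K'). \tag{1.2}$$

Thus $1\le\Delta(K,K')\le n-1$ when $K\ne K'$. We denote by $\tau(x)$ the weight of a minimum spanning tree of the complete graph on the components, with weights $\Delta$. It vanishes exactly when $H_x$ is connected.

## 1.3 Pre-Images of Disconnected Graphs

This section converts a flow into one string by joining its components at common words. Joining circuits at a common vertex is classical, and the related exchanges that preserve $n$-gram counts were studied by Ukkonen (1992). Here the common words are shorter than a vertex, so some counts must change. The difficulty is to keep the changes from accumulating on any one $n$-gram.

### 1.3.1 Splicing

Let $\#$ be a new letter. We represent a collection of circular strings by a finite set of *positions*, a successor permutation $\sigma$, and labels $\lambda(q)\in\Sigma\cup\{\#\}$. The cycles of $\sigma$ are called *rings*. Write

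$$W_\ell(q)=\lambda(q)\lambda(\sigma q)\cdots\lambda(\sigma^{\ell-1}q).$$

A word $u$ *occurs at* $q$ if $W_{|u|}(q)=u$. It may wind around a short ring several times. Position $q$ *carries* the vertex $W_{n-1}(q)$ and the edge $W_n(q)$. Every non-empty closed walk yields a ring carrying its edges in order, by labeling each edge with its first letter.

The *window* of an occurrence at $i$ of a word of length $j\le n-1$ is

$$\{\sigma^{-r}i:\ 1\le r\le n-1-j\}. \tag{1.3}$$

Suppose that a word $w$ of length $j\le n-1$ occurs at positions $i$ and $i'$ of distinct rings $A$ and $A'$. *Splicing* at these occurrences replaces $\sigma$ by $\sigma'=(i\ i')\circ\sigma$. This exchanges the predecessors of $i$ and $i'$, and turns $A\cup A'$ into one ring. We write $W'$ for words read with $\sigma'$.

**Proposition 1** *A splice has the following properties.*

*(a) If $r\ge0$ and none of $\sigma q,\dots,\sigma^rq$ belongs to $\{i,i'\}$, then $W'_{r+j+1}(q)=W_{r+j+1}(q)$. In particular, all occurrences of words of length at most $j+1$ are preserved, and so are the $n$-grams carried outside the two windows.*

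*(b) If no word of length $j+1$ occurs in two different rings before the splice, then each $n$-gram carried afterwards by a position of the two windows occurs nowhere else.*

**Proof** We first show that $W'_\ell=W_\ell$ for $\ell\le j+1$, by induction on $\ell$. Since $W_{\ell-1}(i)=W_{\ell-1}(i')$,

$$W'_\ell(q)=\lambda(q)W_{\ell-1}(\sigma'q)=\lambda(q)W_{\ell-1}(\sigma q)=W_\ell(q).$$

Under the hypothesis of (a), the first $r$ steps from $q$ are the same for $\sigma$ and $\sigma'$. Applying the identity above at $\sigma^rq$ proves (a).

For (b), let $h=\sigma^{-1}i$ and $h'=\sigma^{-1}i'$. The prefix of length $j+1$ of $W'_{j+2}(h)$ occurs only at positions of $A$, and its suffix of that length only at positions of $A'$. An occurrence of $W'_{j+2}(h)$ at $q$ thus requires $q\in A$ and $\sigma'q\in A'$, that is, $q=h$. Likewise, $W'_{j+2}(h')$ occurs only at $h'$.

Let $q$ lie in one of the windows, and take the least $r\ge1$ with $\sigma^rq\in\{i,i'\}$. Since $r\le n-1-j$, the $n$-gram $W'_n(q)$ contains one of these two uniquely occurring words at offset $r-1$. As $\sigma'$ is a bijection, this determines $q$. ■

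### 1.3.2 Choice of the Occurrences

Proposition 1(b) controls the $n$-grams that a splice creates. To control those it destroys, we confine all windows to a set $R$ of positions. An occurrence is *safe* if its window lies in $R$. A ring is *$\ell$-safe* if every word of length at most $\ell$ occurring in it has a safe occurrence in it.

The *past* of $q$ is the infinite word $\lambda(\sigma^{-1}q)\lambda(\sigma^{-2}q)\cdots$. A ring is *primitive* if its positions have distinct pasts or, equivalently, if no non-trivial rotation preserves its labels. The next proof uses the order-preserving property of sorted contexts familiar from the transform of Burrows and Wheeler (1994).

**Proposition 2** *(a) Suppose that, for each $n$-gram of a primitive ring, $R$ contains the occurrence in that ring with the lexicographically least past. Then the ring is $(n-1)$-safe.*

*(b) A non-root component that is not a multiple of a simple cycle has an Euler circuit whose ring is primitive.*

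**Proof** (a) Given a word $u$ of the ring with $|u|\le n-1$, let $h$ be its occurrence with the least past. Let $q=\sigma^{-r}h$ lie in the window, and let $q'$ be a position of the ring carrying the same $n$-gram as $q$. Since $r+|u|<n$, the word $u$ also occurs at $\sigma^rq'$. The pasts of $h$ and $\sigma^rq'$ begin with the same $r$ letters and continue with the pasts of $q$ and $q'$. Hence the past of $q$ is at most that of $q'$, and $q\in R$.

(b) Some vertex $v$ has two distinct outgoing $n$-grams; let $e$ be one of them. Cut an Euler circuit at all its visits to $v$. Traverse first the resulting loops that begin with $e$, and then the others. Exactly one visit to $v$ now leaves by $e$ while the preceding visit does not. A rotation preserving the labels must fix this visit, so it is trivial. ■

A splice changes the pasts of positions. Nevertheless, safety persists with the same set $R$.

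**Proposition 3** *Let $\ell\le j\le n-1$. Splicing two $\ell$-safe rings at safe occurrences of a word $w$ of length $j$ produces an $\ell$-safe ring.*

**Proof** Let $d(q)\in\mathbb N\cup\{\infty\}$ be the number of initial terms of $\sigma^{-1}q,\sigma^{-2}q,\dots$ lying in $R$, and define $d'$ in the same way from $\sigma'$. An occurrence of $u$ at $q$ is safe exactly when $d(q)\ge n-1-|u|$.

By symmetry, assume $d(i)\ge d(i')\ge n-1-j$. The backward $\sigma'$-sequence from $i$, or from $i'$, is a concatenation of initial segments of the backward $\sigma$-sequences from these two positions. Therefore $d'(i)\ge d(i')$ and $d'(i')\ge d(i')$.

The backward sequence from any $h\in A'$ is unchanged until it reaches $i'$, so $d'(h)\ge d(h)$. By Proposition 1(a), every word of $A'$ of length at most $\ell$ keeps a safe occurrence.

Any other word $u$ of length at most $\ell$ in the new ring had a safe occurrence at some $h\in A$. Take the least $r\ge0$ with $\sigma^{-r}h=i$. If $r+|u|\le j$, then $u$ would be a factor of $w$ and would occur in $A'$. Thus $r+|u|>j$, and

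$$d'(h)\ge\min\{d(h),\ r+d'(i)\}\ge\min\{d(h),\ r+n-1-j\}\ge n-1-|u|. \qquad ■$$

### 1.3.3 Existence

Repeated simple cycles need separate treatment, since one cut in a long run of the letter $a$ can destroy many copies of $a^n$. We set aside all turns of such a cycle but one, keep one of its vertices present throughout, and restore the turns at the end.

**Theorem 4** *For every flow $x$, one can compute, in time polynomial in $n$ and $\|x\|_1$, a string $y$ such that*

$$\|\Phi(y)-x\|_\infty\le1\qquad\text{and}\qquad\|\Phi(y)-x\|_1\le4\,\tau(x). \tag{1.4}$$

**Proof** *Initialization.* We form one primitive ring for each component.

- For the root, take $y_0\#$, where $y_0$ spells an Euler walk from $s$ to $t$.
- For a non-root component consisting of $M_C$ copies of a simple cycle $C$, take one turn of $C$, and call $C$ *reserved*.
- For any other component, use Proposition 2(b).

Let $x^0_e$ count the occurrences of $e\in\Sigma^n$ in these rings. Identifying a cycle with its count vector, we have $x-x^0=\sum_C(M_C-1)\,C$. Let $R$ consist of the occurrences specified in Proposition 2(a), one for each distinct $n$-gram.

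*Rounds.* While several rings remain, let $j$ be the greatest length of a word $w$, possibly empty, occurring in two different rings $A$ and $A'$. Put $k=n-1-j$. The round will merge $A$ and $A'$. We maintain the following invariants.

1. The words of length at most $j+1$ in each ring are those of the initial rings it has absorbed.
2. Every ring is $j$-safe.
3. Every reserved cycle has a vertex carried by some position.
4. Every $e\in\Sigma^n$ occurs at most $\max(x^0_e,1)$ times.
5. Every position outside $R$ carries its initial $n$-gram.

They hold in the first round, where $j\le n-2$ because components share no vertex. If invariant 1 holds at the end of a round, distinct rings still share no word of length $j+1$. Hence $j$ never increases, and it suffices to check the invariants at the end of a round for the current $j$.

*Preparation.* Choose a safe occurrence $i$ of $w$ in $A$, and let $a=\sigma^{-k}i$. For each reserved cycle $C$ with a vertex carried in $A$, let $\theta_C$ be the largest $\theta\in\{1,\dots,|A|\}$ such that $\sigma^\theta a$ carries a vertex of $C$. These numbers are distinct, since reserved cycles are vertex-disjoint. By Proposition 1(a), a splice at $i$ can alter the vertices carried in $A$ only at $\sigma a,\dots,\sigma^{k-1}a$. If all $\theta_C\ge k$, each of these cycles will keep a vertex, and no preparation is needed.

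Otherwise, take the cycle $C$ with the least value $\theta=\theta_C<k$. Create a ring $D$ made of $\lceil(k-\theta)/|C|\rceil$ turns of $C$, and add all its positions to $R$. Splice $D$ with $A$ at $\sigma^\theta a$ and at a position of $D$ carrying the same vertex. This splice has empty windows, so it changes no $n$-gram, and it preserves $j$-safety by Proposition 3.

Since $A$ carries a vertex of $C$, it shares a word of length $j+1$ with the initial ring of $C$. By invariant 1 and the maximality of $j$, it is the ring that absorbed $C$, and no other ring carries a vertex of $C$. In particular, inserting $D$ preserves invariant 1.

Number the positions of the enlarged ring from 0, modulo its length, in their circular order

$$a,\ \dots,\ \sigma^{\theta-1}a,\quad D,\quad \sigma^\theta a,\ \dots,\ \sigma^{|A|-1}a, \tag{1.5}$$

where $\sigma$ and $|A|$ refer to the ring before the insertion. Replace $i$ by position number $k$. This choice has three properties.

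- *It is a safe occurrence of $w$.* The vertex at $\sigma^\theta a$ contains $w$ at offset $k-\theta$, and position number $\theta$ carries the same vertex. The new window, numbered $0,\dots,k-1$, consists of positions of the old window and of $D$.
- *Each reserved cycle meeting $A$ has a vertex outside the numbers $1,\dots,k-1$.* For $C$, position number $k$ serves, since $k\le\theta+|D|$. For another cycle $C'$, position number $\theta_{C'}+|D|$ serves, since $k<\theta_{C'}+|D|\le|A|+|D|$.
- *Each edge of $C$ occurs at most once outside the new window.* If $\sigma^ra$, with $0\le r<|A|$, carries an edge of $C$, then $\sigma^{r+1}a$ carries a vertex of $C$. Hence $r<\theta$, and this position is in the window. The positions of $D$ outside the window are consecutive and fewer than $|C|$.

Prepare $A'$ in the same way, obtaining a safe occurrence $i'$.

*Main splice.* Splice at $i$ and $i'$. Invariants 1 and 5 follow from Proposition 1(a), invariant 2 from Proposition 3, and invariant 3 from the preparation. For invariant 4, an $n$-gram now carried in one of the two windows is unique by Proposition 1(b). Any other $n$-gram occurs only at unchanged positions outside the windows. There the bound holds by the previous invariant 4 or, for an inserted cycle, by the third property above.

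*Output.* The last ring contains $\#$ once. Cut it there and delete $\#$, obtaining a string $y_1$. By invariant 3, its walk meets every reserved cycle $C$. Insert $M_C-1$ turns of $C$ at such a meeting, for each $C$, and call the result $y$. Then

$$\Phi(y)-x=\Phi(y_1)-x^0.$$

Invariant 4 bounds each coordinate of this vector above by 1. When $x^0_e\ge1$, exactly $x^0_e-1$ initial occurrences of $e$ lie outside $R$, so invariant 5 bounds each coordinate below by $-1$.

If coordinate $e$ is negative, a main splice destroyed an occurrence of $e$. If it is positive, then $x^0_e=0$ by invariant 4, so $e$ lies on no reserved cycle and was created by a main splice. A main splice destroys at most $2k$ occurrences and creates at most $2k$. Hence $\|\Phi(y)-x\|_1\le4\sum k$, the sum being over all rounds.

By invariant 1, $k$ is the least value of $\Delta$ between components absorbed by different rings, and it is attained between $A$ and $A'$. The rounds therefore execute Kruskal's algorithm, and $\sum k=\tau(x)$.

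There are at most $\|x\|_1$ rounds, each adding $O(n+\|x\|_1)$ positions. Two pasts in a ring can be compared over one turn of it. The running time is thus polynomial. ■

## 1.4 Pre-Image Solution for Arbitrary Vectors

The algorithm computes a flow closest to $z$, discards the components that are too expensive to join, and applies Theorem 4 to the others.

The vector $z$ is given by the list of its non-zero coordinates. For finite $p$, *polynomial time* means polynomial in the bit size of this list, $n$, $|\Sigma|$ and $\|z\|_1$. A dependence on $\|z\|_1$ is unavoidable, since the output can be that long. For $p=\infty$, we also allow a polynomial dependence on the dimension $|\Sigma|^n$.

### 1.4.1 Closest Flow

Convex-cost flows have been used to fit counts in genome assembly (Medvedev and Brudno, 2009). The additional point here is to avoid constructing the complete De Bruijn graph.

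**Proposition 5** *Given $z$, $s$ and $t$, a flow $x$ from $s$ to $t$ minimizing $\|x-z\|_p$ can be computed in polynomial time.*

**Proof** For finite $p$, apply the successive shortest path algorithm to the convex edge costs $|x_e-z_e|^p$ (Ahuja et al., 1993, Chapter 14). Start with $x_e$ equal to a non-negative integer nearest to $z_e$. Then $\|x\|_1\le2\|z\|_1$ and $\|x-z\|_p\le\|z\|_1$, and at most $B=2\|z\|_1+1$ units of imbalance need correction. Each step corrects one unit along a cheapest residual path. The standard invariant of this algorithm is that $x$ has minimum cost among non-negative integer vectors with its current imbalances. In particular, the residual graph has no negative cycle.

The current imbalances can also be obtained by adding at most $B$ walks of length $n-1$ to the initial vector. Thus $\|x-z\|_p\le\|z\|_1+(n-1)B$ at all times. Each edge with $z_e=0<x_e$ contributes at least 1 to $\|x-z\|_p^p$, so the union $F$ of the supports of $z$ and $x$ has polynomial size.

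An edge outside $F$ gives only a forward residual arc, of cost 1. Call $s$, $t$ and the endpoints of edges of $F$ *terminals*. For terminals $u,v$, a shortest walk from $u$ to $v$ avoiding $F$ is a shortest string with ends $u,v$ and no factor in $F$. It can be found by breadth-first search in the automaton of Aho and Corasick (1975) for $F\cup\{v\}$. Indeed, the state of this automaton is the longest suffix read that is a prefix of a word of that set, and it determines whether the text ends with $v$ or with a word of $F$.

Run the Bellman–Ford algorithm on the terminals, using these walks and the residual arcs of $F$. Expanding the result and removing its cycles gives a cheapest residual path.

For $p=\infty$, the optimum is at most $\|z\|_\infty+n$. It therefore has the form $|m-z_e|$ for an integer $0\le m\le2\|z\|_\infty+n$. Each candidate value imposes integer lower and upper bounds on the edges, whose feasibility is decided by a maximum flow computation. ■

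### 1.4.2 Selection of the Components

Let $p$ be finite. For a component $K$ of $x$, let $\pi(K)=\sum_{e\in K}x_e^p$, where each distinct $n$-gram is counted once. The next result shows that the weights $\Delta$, which pay for our splices, also bound from below the cost of any string.

**Proposition 6** *Let $x$ be a flow from $s$ to $t$, let $y^*$ have ends $s,t$, and let $\mathcal V$ be the set of components of $x$ that share a vertex with the walk of $y^*$. There is a closed sequence of components, passing through the root and all of $\mathcal V$, whose total $\Delta$-length $L$ satisfies*

$$L+\sum_{K\notin\mathcal V}\pi(K)\le\|\Phi(y^*)-x\|_p^p. \tag{1.6}$$

**Proof** The root belongs to $\mathcal V$. The restriction $x^{\mathcal V}$ of $x$ to $\mathcal V$ is therefore a flow from $s$ to $t$, and $b=\Phi(y^*)-x^{\mathcal V}$ is a balanced vector of signed integers. Since $\Phi(y^*)$ vanishes on the other components,

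$$\|\Phi(y^*)-x\|_p^p=\|b\|_p^p+\sum_{K\notin\mathcal V}\pi(K)\ge\|b\|_1+\sum_{K\notin\mathcal V}\pi(K).$$

Take $|b_e|$ copies of each edge $e$, reversed when $b_e<0$, and contract the vertex set of each component in $\mathcal V$ to one node. The resulting multigraph is balanced. Each edge of the walk of $y^*$ either lies in a contracted component or has $b_e>0$, so all the contracted nodes are connected to one another. Euler's theorem gives a closed walk through all of them with at most $\|b\|_1$ edges.

Cut this walk at its visits to contracted nodes. A piece with $m$ edges leads from a vertex of some $K$ to a vertex of some $K'$, following De Bruijn edges in either direction. Each step removes one letter from one end of the current vertex and adds one at the other end. The two vertices thus share a factor of length at least $n-1-m$, so $\Delta(K,K')\le m$. Summing over the pieces gives $L\le\|b\|_1$. ■

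In particular, a string with ends $s,t$ that meets every component is at $\ell_1$ distance at least $\tau(x)$ from $x$. This matches the second bound of Theorem 4 up to the factor 4.

To decide which components to keep, we use the primal-dual guarantee for prize-collecting Steiner trees.

**Theorem 7 (Goemans and Williamson (1995))** *Consider an undirected graph with a root, edge costs $c\ge0$ and node penalties $\rho\ge0$. A polynomial-time algorithm finds a tree $T$ containing the root for which there are numbers $\mu_S\ge0$, indexed by the non-empty sets $S$ of non-root nodes, such that*

$$\sum_{S:\,|S\cap\{u,v\}|=1}\mu_S\le c(uv),\qquad \sum_{S\subseteq U}\mu_S\le\sum_{v\in U}\rho(v),\qquad c(T)+\sum_{v\notin T}\rho(v)\le2\sum_S\mu_S,$$

*for every edge $uv$ and every set $U$ of non-root nodes.*

### 1.4.3 Algorithm and Guarantee

The complete procedure is the following.

```
PRE-IMAGE(z, p)
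1  Y ← {empty string}
2  for each pair e, e' of n-grams with z_e ≠ 0 and z_e' ≠ 0 do
3      x ← closest flow from the prefix of e to the suffix of e'
4      if p < ∞ then
5          T ← tree of Theorem 7 on the components of x,
                with costs Δ and penalties π/4
6          discard the components of x outside T
7      add to Y the string given by Theorem 4
8  return the string of Y whose count vector is closest to z
```

**Theorem 8** *For every alphabet, every $n\ge2$ and every $z$, the algorithm runs in polynomial time and returns a string $y$ with*

$$\|\Phi(y)-z\|_p\le\bigl(1+2^{1+2/p}\bigr)\,\mathrm{OPT}_p(z). \tag{1.7}$$

*The ratio is 5 for $p=2$ and 3 for $p=\infty$. In the latter case, we also have $\|\Phi(y)-z\|_\infty\le\mathrm{OPT}_\infty(z)+1$.*

**Proof** The bounds in the proof of Proposition 5 show that the flows of line 3 have polynomial total weight. The running time then follows from Proposition 5 and Theorems 4 and 7.

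Let $y^*$ be a shortest optimal string. If $\Phi(y^*)=0$, line 1 supplies an optimal string. Otherwise, the first $n$-gram of $y^*$ has a non-zero coordinate in $z$, for if not, deleting the first letter would not increase the error. The same holds for the last $n$-gram. Some iteration therefore uses the ends of $y^*$. Let $x$ be the flow computed at line 3 of that iteration, and let $y$ be the string added at line 7. Since $\Phi(y^*)$ is a competing flow,

$$\|x-z\|_p\le\mathrm{OPT}_p(z),\qquad\|\Phi(y^*)-x\|_p\le2\,\mathrm{OPT}_p(z). \tag{1.8}$$

Let $p$ be finite, and take $\mathcal V$ and $L$ from Proposition 6. The closed sequence crosses at least twice the boundary of every set $S$ that meets $\mathcal V$ and omits the root. By the first inequality of Theorem 7, the numbers $\mu_S$ of these sets sum to at most $L/2$. By the second, those of the remaining sets sum to at most $\frac14\sum_{K\notin\mathcal V}\pi(K)$. The third inequality and (1.6) give

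$$4\Delta(T)+\sum_{K\notin T}\pi(K)\le8\sum_S\mu_S\le4L+2\sum_{K\notin\mathcal V}\pi(K)\le4\,\|\Phi(y^*)-x\|_p^p. \tag{1.9}$$

Let $\tilde x$ be the flow left by line 6, so that $\tau(\tilde x)\le\Delta(T)$. On an edge of a discarded component, $\tilde x_e=0$, so Theorem 4 gives $\Phi(y)_e\in\{0,1\}$ and hence $|\Phi(y)_e-x_e|\le x_e$. On all other edges $x=\tilde x$, and by (1.4) their total contribution to $\|\Phi(y)-x\|_p^p$ is at most $4\Delta(T)$. Thus $\|\Phi(y)-x\|_p^p$ is bounded by the left-hand side of (1.9). Using (1.8),

$$\|\Phi(y)-z\|_p\le\|x-z\|_p+4^{1/p}\|\Phi(y^*)-x\|_p\le(1+2\cdot4^{1/p})\,\mathrm{OPT}_p(z).$$

For $p=\infty$, Theorem 4 and (1.8) give the additive bound, which implies ratio 3 when $\mathrm{OPT}_\infty(z)\ge1/2$. When $\mathrm{OPT}_\infty(z)<1/2$, (1.8) forces $x=\Phi(y^*)$. Then $\tau(x)=0$, and $y$ is optimal. ■

The algorithm returns an exact pre-image whenever one exists. It also transfers any bound on the regression error to the predicted strings. The argument is the usual one for exact pre-images, which gives the constant 4 (see Giguère et al., 2013).

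**Corollary 9** *Let $g$ map inputs to $\mathbb Q^{\Sigma^n}$, and let $f(\xi)$ be the output of the algorithm on $g(\xi)$ with $p=2$. For every distribution of input-output pairs $(\xi,y)$,*

$$\mathbb E\,\|\Phi(f(\xi))-\Phi(y)\|_2^2\le36\ \mathbb E\,\|g(\xi)-\Phi(y)\|_2^2. \tag{1.10}$$

**Proof** Since $\mathrm{OPT}_2(g(\xi))\le\|g(\xi)-\Phi(y)\|_2$, Theorem 8 and the triangle inequality give $\|\Phi(f(\xi))-\Phi(y)\|_2\le6\|g(\xi)-\Phi(y)\|_2$. ■

## 1.5 Hardness

This section shows that some loss with respect to the optimum is unavoidable. All the instances below have polynomial dimension and bounded coordinates.

### 1.5.1 Exact Solution and the Maximum Norm

**Theorem 10** *It is NP-hard to distinguish $\mathrm{OPT}_\infty(z)=1/2$ from $\mathrm{OPT}_\infty(z)\ge3/2$, and finding an optimal string is NP-hard for every $p$. Both statements hold for $n=2$ with a variable alphabet, and for the binary alphabet with variable $n$.*

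**Proof** We reduce from the Hamiltonian path problem in a directed graph with vertex set $V$. Introduce letters $v_1,v_2,v_3$ for each $v\in V$. Set

$$z_{v_1v_2}=\tfrac32,\qquad z_{v_2v_3}=\tfrac12,\qquad z_{u_3v_1}=\tfrac12\ \text{ for each arc }(u,v),$$

and give all other bigrams the value $-1/2$. Every string has error at least $1/2$ in every coordinate. Call a string *tight* if all its errors equal $1/2$. A string that is not tight has an error of at least $3/2$. It suffices to show that deciding the existence of a tight string is NP-hard.

Writing $v_1v_2v_3$ for the successive vertices of a Hamiltonian path gives a tight string. Conversely, in a tight string, list the vertices $v$ corresponding to successive occurrences of bigrams $v_1v_2$. Every vertex appears, and the permitted bigrams force consecutive entries to be joined by arcs. Each entry but the last uses the bigram $v_2v_3$, so these entries are distinct. Removing the last entry if it is a repetition leaves a Hamiltonian path.

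For the binary alphabet, let $\ell=\lceil\log_2(3|V|)\rceil$. Encode the letters by distinct words $c(a)=110\,b_10\cdots b_\ell0$ of length $N=2\ell+3$, where the $b_i$ are bits. In a concatenation of codewords, $11$ occurs only at the beginning of a codeword. Take $n=2N$, so that $2^n$ is polynomial in $|V|$. Give $c(a)c(a')$ the value $z_{aa'}$, all other $n$-grams occurring in concatenations of codewords the value $1/2$, and the remaining ones the value $-1/2$.

The string obtained from a Hamiltonian path has distinct letters. Each $n$-gram of its encoding contains a complete codeword, which determines its location, so the encoding is tight.

Conversely, in a tight binary string, every $n$-gram beginning with $11$ is a pair of codewords. From the first such $n$-gram onwards, the string is therefore a concatenation of codewords followed by fewer than $N$ bits. Decoding this concatenation gives a tight string for the bigram instance. ■

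Thus neither the ratio 3 nor the additive term 1 of Theorem 8 can be replaced by a smaller constant, unless P = NP.

### 1.5.2 Other Norms

In the subcubic (1,2)-TSP, a graph $G=(V,E)$ of maximum degree at most three is given. Adjacent vertices are at distance 1 and other pairs at distance 2. Karpinski and Schmied (2013, Theorem 1) proved that approximating the shortest tour within any factor less than $673/672$ is NP-hard.

**Theorem 11** *For each finite $p$, there is $\varepsilon>0$ such that finding a string with error at most $(1+\varepsilon)\mathrm{OPT}_p(z)$ is NP-hard, even for $n=2$ and coordinates in $\{0,\frac12,1\}$.*

**Proof** Introduce letters $v,\bar v$ for each vertex of $G$. Set $z_{v\bar v}=1$, set $z_{\bar uv}=1/2$ when $u$ and $v$ are adjacent, and let all other coordinates be zero. Write

$$\|\Phi(y)-z\|_p^p=2^{1-p}|E|+\eta(y).$$

Then $\eta(y)$ is at least the sum of $|\Phi(y)_e-z_e|$ over the integer coordinates of $z$.

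Let $L^*$ be the optimal tour length, so that $|V|\le L^*\le2|V|$. Writing $v\bar v$ for the vertices in tour order gives $\eta\le L^*-|V|$. In particular, $\mathrm{OPT}_p(z)^p\le3|V|$.

Conversely, cut a string $y$ inside every occurrence of a bigram with $z_e=0$, and inside every occurrence of each $v\bar v$ except the first. In each piece, the bigrams $v\bar v$ describe a path of $G$, possibly empty, and these paths are disjoint. Add each missing vertex as a path of its own. The number of cuts plus the number of missing vertices is at most $\eta(y)$. We obtain at most $\eta(y)+1$ paths covering $V$, hence a tour of length at most $|V|+\eta(y)+1$.

A $(1+\varepsilon)$-approximate string thus yields a tour of length at most

$$L^*+1+3\bigl((1+\varepsilon)^p-1\bigr)|V|.$$

For a small enough constant $\varepsilon$ and all large $|V|$, this is at most $1.001\,L^*$, and $1.001<673/672$. Smaller graphs can be solved by enumeration. ■

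## 1.6 Comparison with Other Algorithms

### 1.6.1 Pre-Image Algorithms

When no exact pre-image exists, Cortes et al. (2007) round $z$ and concatenate the paths found by their Euler procedure, emitting one symbol per edge. No such method has a constant ratio. To see this, let $z$ equal $n$ on $a^n$ and on $b^n$, and zero elsewhere. Consider a string with at most $2n$ occurrences of $n$-grams. If it omits $a^n$ or $b^n$, its Euclidean error is at least $n$. Otherwise it spends at least $n-1$ occurrences passing from one to the other, and its error is at least $(n-1)/\sqrt2$. The string $a^{2n-1}b^{2n-1}$ has error $\sqrt{n-1}$, so the ratio is at least $\sqrt{(n-1)/2}$.

The dynamic programs of Akutsu et al. (2012) are polynomial when the order and the alphabet size are both constant. Theorem 10 shows that exact solution of (1.1) becomes hard as soon as either may grow. The branch-and-bound method of Giguère et al. (2015) finds optimal solutions and covers other string kernels, but has no polynomial bound on its running time. Theorem 8 gives up a constant factor in exchange for such a bound.

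### 1.6.2 Repair of De Bruijn Graphs

Bernardini et al. (2022) study the problem of making a De Bruijn graph Eulerian by adding edges. Bernardini et al. (2024) give a $(2-2/d)$-approximation for making a graph with $d$ components weakly connected. Their treatment of connectivity as a Steiner problem is the closest precedent for Section 1.4.2.

These formulations allow additions only, and a weakly connected graph need not spell a string. Problem (1.1) also allows deletions and fractional counts, and for $p>1$ it penalizes repeated changes to one coordinate. Theorem 4 meets these requirements by restoring connectivity while keeping the flow condition, with at most one unit of change per coordinate.

## 1.7 Conclusion

We extended the Euler pre-image theorem for $n$-gram kernels from exact count vectors to arbitrary regression outputs, with a loss independent of the order and of the alphabet. In the maximum norm, the guarantee is the best possible unless P = NP. In the Euclidean norm, the best achievable ratio lies between a constant greater than 1 and 5, and its exact value remains open. Weighted $n$-gram kernels and sums of kernels of several orders are not covered by our analysis.
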